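\documentclass[10pt,a4paper]{article}

\usepackage[top=3cm, left=3cm, bottom=4cm, right=2.5cm]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\s}{\sigma}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\T}{\Theta}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bT}{\mathbb{T}}

\title{A short proof of the wait region -- buy region structure\\ in order books with time-varying liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

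\begin{document}
\maketitle

\begin{abstract}
Fruth, Sch\"oneborn and Urusov showed that optimal purchasing in a block-shaped order book with deterministic, time-varying depth and resilience is described by a single barrier between a wait region and a buy region. We give a short and self-contained proof that treats discrete and continuous time together. The horizon is finite, the resilience is strictly positive and integrable, and the price impact coefficient is positive, bounded and lower semicontinuous on a closed set of trading times. We describe a strategy by the time at which its rescaled price impact passes each level. The Lagrangian can then be optimized separately for each level. One inequality gives existence and uniqueness of the optimal strategy, and the barrier can be read off from the optimizer. No backward induction, approximation or convexification is needed.
\end{abstract}

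\section{Introduction}\label{sec:intro}

The liquidity of an order book changes in the course of a trading day, and a large buyer has to decide when to use it. \citet{FSU} studied this question in a version of the model of \citet{OW} in which depth and resilience are deterministic functions of time. Their main result is that the decision depends on one ratio, the number of outstanding shares divided by the current price impact. An immediate purchase is optimal exactly when this ratio exceeds a time-dependent barrier. They call this wait region -- buy region (WR-BR) structure. They prove it on finite time grids (Theorem~6.1) and, for a continuous price impact coefficient, in continuous time (Theorem~7.7).\footnote{The numbering of results from \citet{FSU} and \citet{BF} follows the arXiv versions.} The main obstacle is that the costs need not be convex in the strategy.

In this paper we avoid the obstacle by exchanging the roles of time and price impact. Once its decay is factored out, the impact of a buyer is nondecreasing, so a strategy is determined by the time $\tau(z)$ at which the impact passes the level~$z$. Both the number of shares and the costs are integrals over $z$ whose integrands involve only $z$ and $\tau(z)$. After introducing a multiplier for the number of shares, we choose the best time for each level separately. A comparison of two levels shows that these times come in the right order, and hence they form a strategy. In this way we obtain all assertions of Theorems~6.1 and~7.7 of \citet{FSU}, as well as their Theorems~7.1 and~7.6 on existence and uniqueness. The additional hypotheses of Theorem~7.6 are not needed.

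Two earlier approaches should be compared with ours. The original proof runs a backward induction over piecewise quadratic functions whose coefficients satisfy three inequalities. It reaches continuous time through Helly's theorem, weak continuity of the costs, convergence of the discrete value functions and a convexity lemma. The closest earlier work is \citet{BF}. They solve the problem explicitly for upper semicontinuous depth, in a setting that contains ours and also allows an infinite horizon. They first pass to a convex problem by means of a decreasing envelope and a policy improvement lemma. They then derive first-order conditions, solve them by a time change and a concave envelope, and show that the solution is optimal in the original problem. The rescaled impact and the weight $\la$ used below are taken from their Proposition~3.2, while the steps just listed are replaced by Lemmas~\ref{lem:levels} and~\ref{lem:order} and inequality~\eqref{eq:key}. Our contribution is thus the proof, and we claim neither the explicit solvability nor the weak assumption on the depth as new. For related results with other order book shapes, see \citet{AI}.

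Both of our tools have classical precedents. Slicing a monotone control into one timing problem per level underlies the connection between singular control and optimal stopping, see \citet{KS} and \citet{BK}. The ordering of the best times is a single crossing argument in the sense of \citet{Topkis} and \citet{MS}. We prove what we need directly and rely on no result from the papers cited above.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:prep} contains the two lemmas. The theorems are stated and proved in Section~\ref{sec:main}. We compute some barriers in Section~\ref{sec:examples} and close in Section~\ref{sec:conclusion}.

\section{Model description}\label{sec:model}

We work with the deterministic purchasing problem of \citet[Section~4]{FSU}, for which their theorems are stated. To cover discrete and continuous time at once, we allow trading on a set $\bT$ of times.

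\subsection{Optimization problem}

\begin{assumption}[Trading times, resilience and price impact]\label{ass}\mbox{}\\
The following conditions are in force in the whole paper.
\begin{itemize}
\item The set $\bT\subset[0,T]$ is closed and contains the horizon $T<\infty$.
\item The resilience $\rho\colon[0,T]\to(0,\infty)$ is Lebesgue integrable.
\item The price impact coefficient $K\colon[0,T]\to(0,\infty)$ is bounded and Borel, and its restriction to $\bT$ is lower semicontinuous.
\end{itemize}
\end{assumption}

\emph{Discrete time} is the case $\bT=\{t_0,\dots,t_N\}$, in which semicontinuity is automatic. \emph{Continuous time} is the case $\bT=[0,T]$, in which every continuous positive $K$ is allowed.

For $t\in[0,T]$ put $\bT_t:=\bT\cap[t,T]$. A \emph{strategy} starting at $t$ is a finite measure $d\T\ge0$ on $[t,T]$ that is carried by $\bT_t$. We write $\T_s$ for the mass of $[t,s)$, $\De\T_s$ for the mass of $\{s\}$ and $\T_{T+}$ for the total mass. Let $\cA_t(x)$ be the set of strategies with $\T_{T+}=x$. Given an initial impact $\de\ge0$, the \emph{price impact} and the \emph{costs} of a strategy are
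\begin{align}
D_s&:=\de e^{-\int_t^s\rho_r\,dr}+\int_{[t,s)}K_ue^{-\int_u^s\rho_r\,dr}\,d\T_u,\label{eq:D}\\
J(t,\de,\T)&:=\int_{[t,T]}\Big(D_s+\frac{K_s}2\De\T_s\Big)\,d\T_s.\label{eq:J}
\end{align}
For $\de,x,y\ge0$, the \emph{value function} and its reduced form are
$$
U(t,\de,x):=\inf_{\T\in\cA_t(x)}J(t,\de,\T),\qquad V(t,y):=U(t,1,y).
$$
The set $\cA_t(0)$ consists of the zero strategy, so $U(t,\de,0)=0$.

\subsection{Buy and wait regions}

The next definition combines Definitions~5.2 and~5.3 of \citet{FSU}.

\begin{definition}[WR-BR structure]\label{def:WRBR}\mbox{}\\
The \emph{inner buy region} at time $t\in\bT$ is
$$
Br_t:=\Big\{y>0\;\Big|\;U(t,1,y)=\Big(1+\frac{K_t}2\xi\Big)\xi+U(t,1+K_t\xi,y-\xi)\text{ for some }\xi\in(0,y)\Big\}.
$$
Its closure is the \emph{buy region}, and its complement in $[0,\infty)$ is the \emph{wait region}. We say that $U$ has \emph{WR-BR structure} with \emph{barrier} $c\colon\bT\to[0,\infty]$ if $Br_t=(c(t),\infty)$ for every $t\in\bT$. Here $(\infty,\infty)$ is the empty set.
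\end{definition}

\section{Preparations}\label{sec:prep}

Fix $t\in[0,T]$ and $\de\ge0$. For $s\in[t,T]$ put
$$
b_s:=e^{-\int_t^s\rho_r\,dr},\qquad\la_s:=\frac{b_s}{K_s}.
$$
The function $b$ is continuous, positive and strictly decreasing, with $b_t=1$. On the compact set $\bT_t$, the function $\la$ is upper semicontinuous, bounded and bounded away from zero. All objects introduced in this section depend on $t$, which we omit from the notation.

\subsection{Strategies as functions of the impact level}

A \emph{schedule} $(m,\tau)$ consists of a number $m\in[\de,\infty)$ and a nondecreasing function $\tau\colon(\de,m)\to\bT_t$. Let $\mu$ be the image of Lebesgue measure on $(\de,m)$ under $\tau$. We say that the schedule \emph{generates} the strategy $d\T:=\la\,d\mu$. One should think of $\tau(z)$ as the time at which $D/b$ passes the level~$z$.

\begin{lemma}[Shares and costs, level by level]\label{lem:levels}\mbox{}\\
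Every strategy is generated by a schedule. If $(m,\tau)$ generates $\T$, then
\begin{equation}\label{eq:levels}
\T_{T+}=\int_\de^m\la_{\tau(z)}\,dz,\qquad
J(t,\de,\T)=\int_\de^m z\,b_{\tau(z)}\la_{\tau(z)}\,dz.
\end{equation}
\end{lemma}

\begin{proof}
Given a strategy $\T$, define the finite measure $d\mu:=d\T/\la$, put $m:=\de+\mu([t,T])$ and take the quantile function
$$
\tau(z):=\min\{s\in[t,T]\mid\de+\mu([t,s])\ge z\},\qquad z\in(\de,m).
$$
It is nondecreasing and takes values in the support of $\mu$, hence in $\bT_t$. Since $\tau(z)\le s$ is equivalent to $z\le\de+\mu([t,s])$, it maps Lebesgue measure to $\mu$. So $(m,\tau)$ generates $\T$.

Now let $(m,\tau)$ be any schedule generating $\T$. The first formula in~\eqref{eq:levels} holds by definition. By~\eqref{eq:D},
$$
D_s+\frac{K_s}2\De\T_s=b_s\,\zeta(s),\qquad\text{where}\quad\zeta(s):=\de+\mu([t,s))+\frac12\mu(\{s\}),
$$
and therefore $J(t,\de,\T)=\int_\de^m\zeta(\tau(z))\,b_{\tau(z)}\la_{\tau(z)}\,dz$. As $\tau$ is nondecreasing, each nonempty set $\{\tau=s\}$ is an interval, possibly a single point, with midpoint $\zeta(s)$. Thus $\zeta(\tau(z))=z$ outside the countably many such intervals that have positive length. On each of those, the factor $b_{\tau(z)}\la_{\tau(z)}$ is constant, so replacing the midpoint by $z$ does not change the integral.
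\end{proof}

\subsection{The best time for a given level}

Suppose that each share bought earns a reward of one. By~\eqref{eq:levels}, passing the level $w\ge0$ at time $s\in\bT_t$ then yields the net gain
$$
g(w,s):=\la_s(1-wb_s).
$$
We define
$$
\phi(w):=\max_{s\in\bT_t}\,g(w,s)^+,\qquad\bar w:=\frac1{b_T}.
$$
The maximum exists because $s\mapsto\la_s(1-wb_s)^+$ is upper semicontinuous, and $\phi$ is Lipschitz because $\la b$ is bounded. Since $b$ is smallest at $T\in\bT_t$, we have
\begin{equation}\label{eq:signs}
\phi>0\text{ on }[0,\bar w),\qquad\phi=0\text{ on }[\bar w,\infty),\qquad g(w,\cdot)<0\text{ for }w>\bar w.
\end{equation}
For each $w\in(0,\bar w)$, let $\s(w)\in\bT_t$ be any maximizer of $g(w,\cdot)$, so that $g(w,\s(w))=\phi(w)$.

\begin{lemma}[The best times are ordered]\label{lem:order}\mbox{}\\
The function $\s$ is nondecreasing. For all but countably many $w\in(0,\bar w)$, the time $\s(w)$ is the only maximizer of $g(w,\cdot)$.
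\end{lemma}

\begin{proof}
Let $0<w<w'<\bar w$, and let $s$ and $s'$ maximize $g(w,\cdot)$ and $g(w',\cdot)$ respectively. Suppose that $s>s'$, so that $b_s<b_{s'}$. By~\eqref{eq:signs} we have $1-w'b_{s'}>0$. This is the smallest of the four brackets in
$$
\la_s(1-wb_s)\ge\la_{s'}(1-wb_{s'}),\qquad\la_{s'}(1-w'b_{s'})\ge\la_s(1-w'b_s),
$$
so we may multiply the two inequalities. After cancellation we get $(w'-w)(b_s-b_{s'})\ge0$, a contradiction. Hence $s\le s'$. It follows that $\s$ is nondecreasing and that every maximizer of $g(w,\cdot)$ lies in $[\s(w-),\s(w+)]$. A monotone function has at most countably many jumps.
\end{proof}

Finally, put
$$
G(w):=\int_w^{\bar w}\la_{\s(v)}\,dv,\qquad w\in[0,\bar w].
$$
This function is continuous and strictly decreasing, with $G(\bar w)=0$. Hence $p\mapsto p\,G(\de/p)$ is a continuous, strictly increasing bijection from $(\de b_T,\infty)$ onto $(0,\infty)$. For $x>0$ we can therefore define the \emph{multiplier} $p>\de b_T$ by
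\begin{equation}\label{eq:p}
p\,G(\de/p)=x.
\end{equation}

\section{Discrete and continuous time}\label{sec:main}

We first determine the optimal strategy. The WR-BR structure and the properties of the value function are then read off from it.

\subsection{Existence and uniqueness of the optimal strategy}

\begin{theorem}[Existence and uniqueness]\label{thm:opt}\mbox{}\\
Under Assumption~\ref{ass}, let $t\in[0,T]$, $\de\ge0$ and $x>0$, and let $p$ be given by~\eqref{eq:p}. Then $\cA_t(x)$ contains exactly one optimal strategy $\T^*$. It is generated by the schedule
$$
m^*:=p\bar w,\qquad\tau^*(z):=\s(z/p).
$$
Moreover,
\begin{equation}\label{eq:dual}
U(t,\de,x)=\max_{q>0}\Big\{qx-q^2\int_{\de/q}^\infty\phi(w)\,dw\Big\},
\end{equation}
and the maximum is attained at $q=p$.
\end{theorem}

\begin{proof}
The pair $(m^*,\tau^*)$ is a schedule by Lemma~\ref{lem:order}. By~\eqref{eq:levels} and~\eqref{eq:p}, the strategy $\T^*$ that it generates belongs to $\cA_t(x)$. Take any $\T\in\cA_t(x)$ and a schedule $(m,\tau)$ generating it. For every $q>0$, Lemma~\ref{lem:levels} gives
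\begin{equation}\label{eq:key}
qx-J(t,\de,\T)=q\int_\de^m g\big(z/q,\tau(z)\big)\,dz\;\le\;q\int_\de^\infty\phi(z/q)\,dz=q^2\int_{\de/q}^\infty\phi(w)\,dw.
\end{equation}
Now let $q=p$. By~\eqref{eq:signs}, equality holds if and only if $m=p\bar w$ and $\tau(z)$ maximizes $g(z/p,\cdot)$ for almost every $z\in(\de,m)$. By Lemma~\ref{lem:order}, this means that $m=m^*$ and $\tau=\tau^*$ almost everywhere. So equality holds for $\T^*$ and for no other strategy in $\cA_t(x)$. The right-hand side of~\eqref{eq:key} does not depend on $\T$, and all assertions follow.
\end{proof}

\subsection{WR-BR structure}

Since $\s$ is nondecreasing and $\s\ge t$, the set $\{\s=t\}$ is an initial segment of $(0,\bar w)$, possibly empty. Let $w^*$ be its length and define
\begin{equation}\label{eq:barrier}
c(t):=\frac{G(w^*)}{w^*}\quad\text{if }w^*>0,\qquad c(t):=\infty\quad\text{if }w^*=0.
\end{equation}
Doing this for each initial time gives a function $c\colon[0,T]\to[0,\infty]$. It satisfies $c(T)=0$, and $c(t)=\infty$ for $t\notin\bT$.

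\begin{theorem}[WR-BR structure]\label{thm:WRBR}\mbox{}\\
Under Assumption~\ref{ass}, the value function has WR-BR structure with the barrier~\eqref{eq:barrier}. For all $t\in[0,T]$ and $\de,x\ge0$, the optimal strategy $\T^*\in\cA_t(x)$ and its price impact $D^*$ satisfy
\begin{equation}\label{eq:feedback}
\De\T^*_s=\frac{\big(x-\T^*_s-c(s)D^*_s\big)^+}{1+K_sc(s)},\qquad s\in[t,T],
\end{equation}
where the right-hand side is read as $0$ if $c(s)=\infty$.
\end{theorem}

In discrete time, \eqref{eq:feedback} determines the whole strategy. If the ratio of outstanding shares to price impact lies above the barrier, the investor buys just enough to bring it down to the barrier. Otherwise the investor waits.

\begin{proof}
We begin with~\eqref{eq:feedback} for $s=t$. Both sides vanish if $x=0$, so let $x>0$. Since $\la_t=1/K_t$, Theorem~\ref{thm:opt} shows that the first trade is
$$
\xi^*:=\De\T^*_t=\frac{(pw^*-\de)^+}{K_t}.
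$$
This settles the case $w^*=0$. If $0<pw^*\le\de$, then $\xi^*=0$ and
$$
x=p\,G(\de/p)\le p\,G(w^*)=c(t)\,pw^*\le c(t)\,\de,
$$
so both sides of~\eqref{eq:feedback} vanish. If $pw^*>\de$, then $\xi^*>0$ and $\s=t$ on $(\de/p,w^*)$, so that
$$
x-\xi^*=p\,G(w^*)=c(t)\,pw^*=c(t)\,(\de+K_t\xi^*).
$$
Solving for $\xi^*$ gives~\eqref{eq:feedback}.

Let $s>t$. By~\eqref{eq:D} and~\eqref{eq:J}, the costs of a strategy are the sum of its costs on $[t,s)$ and the costs of its restriction to $[s,T]$ with initial impact $D_s$. Hence the restriction of $\T^*$ to $[s,T]$ is optimal for $U(s,D^*_s,x-\T^*_s)$. The case already proved, applied with initial time $s$, yields~\eqref{eq:feedback}.

It remains to identify $Br_t$ for $t\in\bT$. Let $0<\xi<y$. The strategies $\T\in\cA_t(y)$ with $\De\T_t\ge\xi$ are exactly those obtained from some $\T'\in\cA_t(y-\xi)$ by adding a purchase of $\xi$ shares at time $t$. For these, \eqref{eq:D} and~\eqref{eq:J} give
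$$
J(t,1,\T)=\Big(1+\frac{K_t}2\xi\Big)\xi+J(t,1+K_t\xi,\T').
$$
By Theorem~\ref{thm:opt}, the infimum over $\T'$ is attained. So the equality in Definition~\ref{def:WRBR} holds for $\xi$ if and only if the unique optimal strategy for $U(t,1,y)$ satisfies $\De\T^*_t\ge\xi$. Consequently $y\in Br_t$ if and only if $\De\T^*_t>0$. By~\eqref{eq:feedback}, this is equivalent to $y>c(t)$.
\end{proof}

\subsection{Properties of the value function}

Theorem~6.1 of \citet{FSU} also lists three properties of $V$ in discrete time, which serve there as the induction hypothesis. We have not needed them, but they follow from~\eqref{eq:dual}.

\begin{theorem}[Shape of the value function]\label{thm:V}\mbox{}\\
Under Assumption~\ref{ass}, the following holds for every $t\in[0,T]$.
\begin{enumerate}[(i)]
\item The function $V(t,\cdot)$ is continuously differentiable and strictly convex on $[0,\infty)$.
\item If $\bT$ is finite, there are $0=y_0<y_1<\dots<y_M=\infty$ and constants $\al_i,\be_i,\ga_i$, $i=1,\dots,M$, such that $V(t,y)=\al_iy^2+\be_iy+\ga_i$ for all real $y$ with $y_{i-1}\le y\le y_i$.
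\item The constants in~(ii) satisfy
$$
\al_i>0,\qquad\be_i>0,\qquad4\al_i\ga_i+\be_i-\be_i^2\ge0,\qquad y_{i-1}\be_i+2\ga_i\ge0.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $V(y):=V(t,y)$. Let $p(y)$ be the multiplier for $\de=1$ and $x=y>0$, and put $p(0):=b_T$. Then $p$ is continuous and strictly increasing on $[0,\infty)$. Formula~\eqref{eq:dual} holds with maximizer $p(y)$ for all $y\ge0$, where the case $y=0$ follows from~\eqref{eq:signs}. Therefore
$$
V(y')\ge V(y)+p(y)(y'-y),\qquad y,y'\ge0.
$$
Exchanging $y$ and $y'$ shows that the difference quotient of $V$ lies between $p(y)$ and $p(y')$. Thus $V'=p$, which proves~(i).

(ii) The function $y\mapsto\s(1/p(y))$ is monotone on $(0,\infty)$ and takes finitely many values. So there are $0=y_0<\dots<y_M=\infty$ such that it equals a constant $s_i$ on each interval $(y_{i-1},y_i)$. On the corresponding interval of values $w=1/p(y)$, we have $G(w)=A_i-\la_{s_i}w$ with a constant $A_i$, which is positive because $G\ge0$. Equation~\eqref{eq:p} becomes $y=A_ip(y)-\la_{s_i}$. Hence $V'(y)=(y+\la_{s_i})/A_i$, and $V$ is quadratic on $(y_{i-1},y_i)$ with
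\begin{equation}\label{eq:coeff}
\al_i=\frac1{2A_i}>0,\qquad\be_i=2\al_i\la_{s_i}>0.
\end{equation}
By continuity, the formula for $V$ extends to the finite endpoints.

(iii) Let $y\in(y_{i-1},y_i)$ and $p=p(y)$. The expression maximized in~\eqref{eq:dual} is differentiable in $q$, and its derivative vanishes at $p$. That is, $y=2p\int_{1/p}^\infty\phi(w)\,dw+\phi(1/p)$. Together with~\eqref{eq:dual} this gives $2V(y)-py=p\,\phi(1/p)$. Since $p=2\al_iy+\be_i$ and $\s(1/p)=s_i$, we obtain
$$
\be_iy+2\ga_i=p\,\phi(1/p)=\la_{s_i}\,(2\al_iy+\be_i-b_{s_i}).
$$
The middle term is nonnegative, so letting $y\searrow y_{i-1}$ yields $y_{i-1}\be_i+2\ga_i\ge0$. Comparing constant terms on the two sides yields $2\ga_i=\la_{s_i}(\be_i-b_{s_i})$. With~\eqref{eq:coeff} we conclude that
\[
4\al_i\ga_i+\be_i-\be_i^2=\be_i(1-b_{s_i})\ge0.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

To illustrate formula~\eqref{eq:barrier}, we recover some barriers found by \citet{FSU}.

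\begin{example}[Infinite barrier]\label{ex:infinite}\mbox{}\\
Let $t<s$ be trading times with $K_te^{-\int_t^s\rho_r\,dr}\ge K_s$, that is, $\la_s\ge\la_t$. If $w>0$ and $g(w,t)>0$, then $g(w,s)>g(w,t)$. Hence $\s$ never takes the value $t$, and $c(t)=\infty$. This contains their Proposition~5.9.
\end{example}

\begin{example}[Constant and exponential price impact]\mbox{}\\
Let $\bT=[0,T]$, let $\rho>0$ be constant and let $K_s=\ka e^{\nu\rho s}$ with $\ka>0$ and $\nu\in\mathbb R$. Fix $t<T$. Then $\la_s=b_s^{1+\nu}/K_t$. For $\nu\le-1$, Example~\ref{ex:infinite} gives $c(t)=\infty$.

For $\nu>-1$ put $f:=\frac{\nu+1}{\nu+2}$. The function $b\mapsto b^{1+\nu}(1-wb)$ increases up to $b=f/w$ and decreases afterwards, so $b_{\s(w)}$ is the point of $[b_T,1]$ nearest to $f/w$. Thus $w^*=f$ and
$$
c(t)=\frac1{fK_t}\bigg(\int_f^{f/b_T}\Big(\frac fv\Big)^{1+\nu}dv+(1-f)\,b_T^\nu\bigg)
=\begin{cases}
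\dfrac{1+\rho(T-t)}\ka&\text{if }\nu=0,\\[3mm]
\dfrac{(\nu+1)e^{-\nu\rho t}-e^{-\nu\rho T}}{\ka\nu(\nu+1)}&\text{if }\nu\ne0.
\end{cases}
$$
These are the barriers in their Examples~9.5 and~9.6.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, the purchasing problem splits into one maximization over time for each level of the rescaled price impact, and the maximizers are ordered. The levels that are best passed immediately therefore form an initial interval. This is why a single barrier separates waiting from buying, in discrete as well as in continuous time, whether or not the costs are convex. The argument uses that liquidity is deterministic and that the investor only buys. It does not address stochastic liquidity or the zero spread model of \citet{FSU}, in which sales can be optimal.

\end{document}
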